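# Horizon-Free Minimax Rates for Long-Term Dose-Response under Persistent Hidden Confounders

Claude

*Autonomous unpublished manuscript*

## Abstract

The long-term effect of a path of continuous doses is often studied by fusing a trial, which records surrogates, with a confounded cohort, which records the outcome. The existing end-to-end generalization bound for this problem contains a rollout term and a distribution-shift term, and neither decreases with the sample size. We construct an estimator whose bound has neither term. The surrogates need not be Markov: each subject may follow a hidden sequence of contractive mechanisms with an arbitrary joint law. With $n_0$ observational and $n_1$ trial subjects and well-specified classes, the excess counterfactual risk is at most a constant times

$$n_0^{-2/(2+q_0+\tau)}+n_1^{-2/(2+\max\{2,\;q+\tau\})}\qquad(q+\tau\neq2),$$

uniformly in the horizon. Here $q$ and $q_0$ are the entropy exponents of the one-step and outcome classes, and $\tau$ compares per-visit overlap with the rate of forgetting. Lower bounds show that both exponents are optimal. When $q+\tau<2$, the rate is unaffected by a shift whose likelihood ratio is exponential in the horizon.

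## 1 Introduction

Chronic outcomes respond to sequences of doses. Trials randomize these sequences but often measure only surrogates, whereas observational cohorts measure the outcome under doses chosen for unrecorded reasons. A useful guarantee for combining the two should improve with more data and should not deteriorate with longer follow-up.

Anonymous (2026) introduced the Window-based Sequential Causal Framework (WSCF) for this setting. It rolls a fitted surrogate model forward through windows of width $\delta$, under the Jacobian constraint $\|J\|_2\le\gamma/\sqrt\delta$ with $\gamma<1$. Its main guarantee, Theorem 6 of that paper, states that with probability at least $1-\eta$,

$$\mathcal E_{cf}-\hat{\mathcal E}_n\le \Lambda_{\rm bal}\,\mathrm{IPM}+B+2\mathfrak R_n+M\sqrt{\log(2/\eta)/(2n)}. \tag{1}$$

The left side compares counterfactual and empirical risk. The integral probability metric (IPM) measures distribution shift, and the rollout term $B$ scales with the largest one-step residual, noise included. Only the last two terms shrink with $n$. In addition, the alignment weights are fixed at their population values, and identification assumes Markov surrogates.

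Deterministic rollout does have a persistent bias. Let $S_0=0$, $S_t=\gamma|S_{t-1}|+e_t$ and $Y=S_T$, where the $e_t$ are independent and uniform on $\{\pm(1-\gamma)\}$. Rolling out the exact conditional mean predicts $0$, yet $\mathbb EY\ge\gamma(1-\gamma)$ for every $T\ge2$. We therefore ask how accurately any estimator can recover the response to a long dose path under the same Jacobian constraint.

Our answer has two ingredients. First, however the hidden confounders evolve, the response is a mixture of rollouts, and the complexity of all such mixtures is bounded independently of $T$. Second, the part of the response due to old doses is small, so it tolerates much larger importance weights than the part due to recent doses. We estimate these parts separately. The contributions are:

- An end-to-end bound with no rollout term, no IPM term and no oracle alignment weights. It accounts for both samples and needs no Markov or mixing condition on the hidden process (Theorem 1).
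- Faster rates when the hidden process acts additively. For parametric classes and bounded shift the rate is $\log n/n$, compared with the $n^{-1/2}$ statistical term of (1) (Theorem 2).
- Lower bounds with matching exponents for every window width, contraction level and overlap level (Theorem 3).

## 2 Related Work

**Long-term effects.** Imputing trial outcomes from an observational regression is the surrogate index of Athey et al. (2026). Yang et al. (2024) extend the IPM analysis of Shalit et al. (2017) to long-term dose-response, and (1) is the sequential version of their bound. Singh & Zhou (2022) and Ma et al. (2026) give convergence guarantees for a single treatment decision. Singh et al. (2021) treat time-varying doses at a fixed horizon. None of these gives a rate for the response to a whole dose path that is uniform in its length.

**Long horizons.** The closest minimax result is that of Hu & Wager (2023). In a partially observed Markov decision process that mixes in total variation, they estimate the scalar value of one policy by weighting only recent actions. Their optimal squared error is $n^{-2/(2+\tau)}$, with $\tau$ defined from the mixing rate. Mehrabi & Wager (2024) study the fully observed case. Both allow policies that react to the state, which we do not. We instead estimate a function of all $T$ doses, and our hidden process need not mix. Rollout bounds for Lipschitz models appear in Asadi et al. (2018). Rates for learning a single recursion appear in Meister & Kreiss (2016), Ziemann et al. (2022) and Deng et al. (2026).

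**Tools we borrow.** Our sieve uses Maurey's sampling argument (Pisier, 1981) at several scales, as in work on the entropy of convex hulls (Carl et al., 1999). The order $n^{-1/2}$ is familiar from convex aggregation (Tsybakov, 2003). Our levels combine Hu and Wager's partial-history weights with the telescoping of multilevel Monte Carlo (Giles, 2008). The outcome fit is the disagreement-based regression of Amortila et al. (2024). Replaying residuals goes back at least to Brown & Mariano (1984); see also Alomar et al. (2022). To our knowledge, the multilevel estimator, the threshold $q+\tau=2$ and the matching lower bounds are new.

## 3 Preliminary

At visits $t=1,\dots,T$ we observe an input $X_t=(A_t,L_t)$, consisting of a dose and covariates, and a surrogate $S_t$. Surrogates lie in a compact convex set $\mathcal S\subset\mathbb R^m$ of diameter $D$. For $\delta\ge1$ and an input lag $\ell\ge0$, write

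$$W_t=(S_t,\dots,S_{t-\delta+1}),\qquad V=(S_T,\dots,S_{T-\delta}),\qquad Z_t=(X_0,X_{t-\ell},\dots,X_t).$$

Unavailable lags are filled with a dummy value, so $\ell\ge T$ gives the full history. The baseline $X_0$ includes $W_0$, and $\bar X=(X_0,\dots,X_T)$. Vector norms are Euclidean, and the outcome satisfies $|Y|\le1$.

We have $n_0$ i.i.d. observational records $(\bar X,V,Y)$ and, independently, $n_1$ i.i.d. trial records $(\bar X,S_1,\dots,S_T)$. Expectations in the two sources are $\mathbb E_0$ and $\mathbb E_1$. The target is

$$\mu(\bar x)=\mathbb E_1[Y\mid\bar X=\bar x].$$

Under consistency and sequential exchangeability in the trial, this is the dose-path-response identified by WSCF.

Let $P$ be the trial law of $\bar X$, and let $Q$ be the counterfactual law on which predictions are evaluated. We use squared loss, $\mathcal E_{cf}(f)=\int\mathbb E_1[(Y-f(\bar x))^2\mid\bar X=\bar x]\,dQ$. The excess risk is then the integrated squared error:

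$$\mathcal E_{cf}(f)-\inf_{f'}\mathcal E_{cf}(f')=\|f-\mu\|_Q^2 .$$

### 3.1 Assumptions

Put $c_0=\gamma/\sqrt\delta$ with $0<\gamma<1$. Let $N_{\mathcal F}(r)$ be the size of a smallest sup-norm $r$-net of $\mathcal F$ contained in $\mathcal F$.

**Assumption 1 (Hypothesis classes).** *Each one-step map $g(w,z)$ in $\mathcal G$ takes values in $\mathcal S$ and is $c_0$-Lipschitz in $w$. Each outcome head $h(v,z)$ in $\mathcal H$ takes values in $[-1,1]$ and is $L_h$-Lipschitz in $v$. For some $q,q_0>0$ and all $r>0$,*

$$\log N_{\mathcal G}(r)\le C_Nr^{-q},\qquad \log N_{\mathcal H}(r)\le C_Nr^{-q_0}.$$

The first condition is WSCF's Jacobian constraint. Any history encoder is regarded as part of $g$ and $h$.

**Assumption 2 (Hidden mechanisms).** *In the trial, $S_t=s_t(\bar X,U)$ for a hidden variable $U$ independent of $\bar X$. There are maps $g_{t,u}\in\mathcal G$, measurable in $u$, such that for all $t,\bar x,u$,*

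$$|s_t(\bar x,u)-g_{t,u}(w_{t-1}(\bar x,u),z_t)|\le\zeta. \tag{2}$$

The law of $\bar g_U=(g_{1,U},\dots,g_{T,U})$ is unknown and unrestricted. It can encode noise, permanent subject types and nonstationary confounders with arbitrarily long memory. In the observational cohort, $U$ may also drive the doses.

**Assumption 3 (Mean exchangeability).** *The regressions $\mathbb E_0[Y\mid V,\bar X]$ and $\mathbb E_1[Y\mid V,\bar X]$ have a common version $h^*$, which is within $\zeta_Y$ of a member of $\mathcal H$ in sup norm.*

**Assumption 4 (Positivity).** *(i) The trial law of $(V,\bar X)$ has density at most $\bar u$ with respect to its observational law.*

*(ii) For each $k\ge1$ there is a set $R_k$ of coordinates of $\bar X$ that contains $X_0$ and the last $\min\{k,T\}$ inputs. The $Q$-law of $R_k$ has density $\omega_k\le K\kappa^k$ with respect to its $P$-law, where $\kappa\ge1$. The function $\omega_k$ and the conditional laws $P(\cdot\mid R_k)$ and $Q(\cdot\mid R_k)$ are known.*

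The common regression in Assumption 3 and the bound in Assumption 4(i) are WSCF's Lemma 2 and Proposition 2. We measure misspecification by

$$\beta=L_h\sqrt{\delta+1}\,\frac{\zeta}{1-\gamma}+\zeta_Y .$$

WSCF assumes that one pair $(g,h)$ has residuals bounded by $C_\epsilon$ and $C_{\epsilon,Y}$. This is the special case $g_{t,u}\equiv g$, $\zeta=C_\epsilon$, $\zeta_Y=C_{\epsilon,Y}$, since any conditional law given $\bar X$ can be generated from an independent $U$. In that case $\beta$ equals the rollout bound of its Theorem 5(ii). Our assumptions also allow the noise to be carried by $U$, so a noisy system can have $\beta=0$.

### 3.2 Block Weights

Assumption 4(ii) covers two main situations.

**Bounded shift ($\kappa=1$).** Suppose $Q\le KP$. An example is a product law of the kind used in (1), which redraws the last dose independently of the history, when dose densities are bounded above and below. Since $\|\cdot\|_Q^2\le K\|\cdot\|_P^2$, we may replace $Q$ by $P$ and take $R_k=\bar X$ and $\omega_k=1$. We always make this reduction when $\kappa=1$. Nothing about $P$ needs to be known, and covariates may respond to earlier doses.

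**Shift at every visit ($\kappa>1$).** Suppose covariates are unaffected by doses and have the same law under $P$ and $Q$. Suppose the known conditional dose densities are at least $\epsilon$ under $P$ and at most $\kappa\epsilon$ under $Q$, on a common range. Let $R_k$ consist of the baseline, all covariates and the last $k$ doses. For $k\le T$, the conditional densities of these doses are at least $\epsilon^k$ and at most $(\kappa\epsilon)^k$, so $K=1$. The covariate law need not be known, and the full likelihood ratio may reach $\kappa^T$.

Constants $C,c>0$ depend only on $\gamma,\delta,D,L_h,C_N,q,q_0,\bar u,\kappa$ and $K\kappa^\ell$. They do not otherwise depend on $T$, and they never depend on the law of $U$.

## 4 Methodology

We first represent the response as a mixture of rollouts. We then split it by memory length and estimate each piece with its own weight.

### 4.1 The Response as a Mixture of Rollouts

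Define the forgetting rate $\rho\in(0,1)$ and the shift exponent $\tau\ge0$ by

$$\frac{\gamma^2}{\delta}\sum_{i=1}^{\delta}\rho^{-2i}=1,\qquad \tau=\frac{\log\kappa}{\log(1/\rho)}. \tag{3}$$

For $\delta\ge2$, $\rho$ is strictly below the estimate $\gamma^{1/\delta}$ given for WSCF. Appendix A.4 exhibits a map that attains it.

For a sequence of maps $\bar g$, let $F_{h,\bar g}(\bar x)$ be the result of starting from $w_0$, applying $g_t(\cdot,z_t)$ for $t=1,\dots,T$, and evaluating $h$ on the terminal window. Let $F^k_{h,\bar g}$ be the rollout that starts from $w_0$ at visit $T-k$ instead, with $F^k=F$ for $k\ge T$. Set

$$\mu_h(\bar x)=\mathbb E\,h(v(\bar x,U),z_T),\qquad f_h=\mathbb E\,F_{h,\bar g_U},\qquad \Lambda=L_h\sqrt{1+\delta/\gamma^2}.$$

Assumptions 2 and 3 give $\mu_h=\mathbb E_1[h(V,Z_T)\mid\bar X]$ and $\mu(\bar x)=\mathbb E\,h^*(v(\bar x,U),\bar x)$.

**Lemma 1 (Rollout representation).** *Let $h\in\mathcal H$.*

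*(i) For any two sequences of $\mathcal S$-valued maps that are $c_0$-Lipschitz in $w$, and any $k\ge1$,*

$$\|F_{h,\bar g}-F^k_{h,\bar g'}\|_\infty\le\Lambda\Big(D\rho^k+\sum_{0\le i<\min\{k,T\}}\rho^i\|g_{T-i}-g'_{T-i}\|_\infty\Big).$$

*(ii) $\|\mu_h-f_h\|_\infty\le\beta$.*

### 4.2 Decomposition by Memory Length

For $j\ge0$ let $r_j=2^{-j}$, and let $k_j$ be the least $k\ge1$ with $\Lambda D\rho^k\le r_j/2$. Define

$$\Omega_j=\omega_{k_j+\ell}(R_{k_j+\ell}),\qquad \mathsf M_j\psi=\mathbb E_P[\psi\mid R_{k_j+\ell}],\qquad \Delta_j=\mathsf M_j-\mathsf M_{j-1},$$

with $\Omega_{-1}=0$ and $\mathsf M_{-1}=0$. Every rollout $F$ is within $r_j/2$ of its truncation $F^{k_j}$, which $\mathsf M_j$ leaves unchanged. Also $\kappa^k=\rho^{-k\tau}$. Therefore

$$\|\mathsf M_jF-F\|_\infty\le r_j,\qquad \|\Delta_jF\|_\infty\le3r_j,\qquad \Omega_j\le Cr_j^{-\tau}. \tag{4}$$

The first two bounds also hold for mixtures of rollouts.

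**Lemma 2 (Horizon-free sieve).** *Fix $\bar q\ge\max\{q,2\}$, with $\bar q>2$ if $q=2$. For $h\in\mathcal H$, $j\ge0$ and $0<\epsilon\le r_j$, there is a finite set $\mathcal C_j(h,\epsilon)$ of functions bounded by $3r_j$ such that*

$$\log|\mathcal C_j(h,\epsilon)|\le C_{\bar q}\,r_j^{-q}(r_j/\epsilon)^{\bar q},\qquad \min_{f\in\mathcal C_j(h,\epsilon)}\|f-\Delta_jf_h\|_Q\le7\epsilon .$$

*The set does not depend on the law of $U$.*

### 4.3 Estimation of One Level

For each trial record and each $j$, draw a synthetic path $\bar X^j\sim Q(\cdot\mid R_{k_j+\ell})$ using fresh randomness. For $-1\le i<j$, define the loss

$$\mathcal L_{i,j}(f)=\Omega_jf(\bar X^j)^2-2h(V,Z_T)\big\{\Omega_jf(\bar X^j)-\Omega_if(\bar X^i)\big\},$$

where the last term is absent if $i=-1$.

**Lemma 3 (Level selection).** *Fix $h\in\mathcal H$ and a finite set $\mathcal C$ of functions bounded by $3$. Put $\psi=(\mathsf M_j-\mathsf M_i)\mu_h$. If $\hat f$ minimizes the average of $\mathcal L_{i,j}$ over $\mathcal C$ on $n$ trial records, then with probability at least $1-\eta$,*

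$$\|\hat f-\psi\|_Q^2\le\frac53\min_{f\in\mathcal C}\|f-\psi\|_Q^2+\frac{C\log(2|\mathcal C|/\eta)}{n\,r_j^{\tau}} .$$

## 5 Estimator Architecture

The estimator has one module for each data source. It may use the constants in the assumptions, but does not need $\zeta$.

**Outcome Module.** Given a level $j_0$, take a smallest $r_{j_0}$-net $\mathcal H_0$ of $\mathcal H$ and put $\bar r=r_{j_0}+\zeta_Y$. With $\hat{\mathbb E}_0$ the observational sample mean, choose

$$\hat h\in\arg\min_{h\in\mathcal H_0}\max_{h'\in\mathcal H_0}\hat{\mathbb E}_0\,\xi(h,h'),\qquad \xi(h,h')=\mathbf 1\{|h-h'|>4\bar r\}\big[(Y-h)^2-(Y-h')^2\big].$$

**Lemma 4 (Outcome transfer).** *With probability at least $1-\eta$,*

$$\|\mu_{\hat h}-\mu\|_Q^2\le C\Big(\beta^2+r_{j_0}^2+\frac{\log(2N_{\mathcal H}(r_{j_0})/\eta)}{n_0\,r_{j_0}^{\tau}}\Big).$$

**Trial Module.** Set $h=\hat h$. For $j=0,\dots,J$, let $\hat f_j$ minimize the trial average of $\mathcal L_{j-1,j}$ over $\mathcal C_j(\hat h,\epsilon_j)$. Output $\hat\mu=\sum_{j=0}^J\hat f_j$.

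**Tuning.** Let $j_0$ be the largest $j$ with $n_0r_j^{2+q_0+\tau}\ge1$. If $\kappa=1$, set $J=0$. Otherwise let $J$ be the largest $j$ with $n_1r_j^{2+q+\tau}\ge1$. Take $\bar q=2$ if $q+\tau<2$, and $\bar q=(\max\{q,2\}+q+\tau)/2$ if $q+\tau>2$. Finally, set

$$\epsilon_j=r_j\big(n_1r_j^{2+q+\tau}\big)^{-1/(2+\bar q)}\le r_j. \tag{5}$$

**Generalization Bound.** Combining the modules gives the main result.

**Theorem 1 (End-to-end generalization bound).** *Let Assumptions 1–4 hold with $q+\tau\ne2$. For every $T\ge1$ and $\eta\in(0,1)$, with probability at least $1-\eta$,*

$$\mathcal E_{cf}(\hat\mu)-\inf_f\mathcal E_{cf}(f)\le C\log\frac2\eta\,\Big(n_0^{-\frac{2}{2+q_0+\tau}}+n_1^{-\frac{2}{2+\max\{2,\,q+\tau\}}}\Big)+C\beta^2\log^2\!\Big(e+\frac1\beta\Big).$$

*The last term is zero if $\beta=0$, and may be replaced by $C\beta^2$ if $\kappa=1$. The bound also holds in expectation, without the factor $\log(2/\eta)$.*

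The boundary case $q+\tau=2$ is covered by increasing $q$ by an arbitrarily small amount.

Two cases illustrate the theorem. First, let $\mathcal G$ contain *all* maps that satisfy the Jacobian constraint and depend on $Z_t$ in a uniformly Lipschitz way through $d_z$ bounded coordinates. Then $q=m\delta+d_z$ (Kolmogorov & Tikhomirov, 1959). For $q>2$ and bounded shift, the trial term is $n_1^{-2/(2+q)}$, the optimal rate of a single Lipschitz regression in $q$ variables (Stone, 1982). Neither the length of the path nor the hidden process changes this rate.

Second, if $q+\tau<2$, the trial term is $n_1^{-1/2}$, just as without shift. The levels matter here. A single weight would lead to the balance $r^2+r^{-2-\tau}/n_1$, and hence only to $n_1^{-2/(4+\tau)}$.

**Theorem 2 (Additive hidden process).** *Keep Assumptions 1–4, but replace (2) by*

$$|s_t(\bar x,u)-g^*(w_{t-1}(\bar x,u),z_t)-e_t(u)|\le\zeta,$$

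*where $g^*\in\mathcal G$ and the process $(e_t(U))_t$ has an arbitrary unknown law. For $n_1\ge2$ and any levels $j_0,j$, there is an estimator such that, with probability at least $1-\eta$,*

$$\|\hat\mu-\mu\|_Q^2\le C\Big(\beta^2+r_{j_0}^2+\frac{\log(2N_{\mathcal H}(r_{j_0})/\eta)}{n_0r_{j_0}^\tau}+r_j^2+\frac{\log(2N_{\mathcal G}(r_j)/\eta)}{n_1r_j^\tau}\Big).$$

*Here $C$ does not depend on $C_N$, $q$ or $q_0$.*

Suppose both classes have $\log N(r)\le p\log(1+C/r)$, and that $\kappa=1$ and $\beta=0$. The bound is then $O(p\log n_0/n_0+p\log n_1/n_1)$. No identification condition on $g^*$ is needed, although serial dependence in $e_t$ can bias one-step regression.

## 6 Optimality

We examine two questions analytically. Can either exponent be improved? Does the $n_1^{-1/2}$ barrier persist for very small classes? In both cases the estimator may use every trial surrogate.

**Theorem 3 (Lower bounds).** *Fix $\gamma,\delta,\kappa,q,q_0$, and let $n_0,n_1\ge2$ and $T\ge C\log(n_0n_1)$. The suprema below range over systems satisfying Assumptions 1–4 with a scalar surrogate, a fixed known design of i.i.d. doses, $\beta=\ell=0$, $K=L_h=1$ and $\bar u=2^{\delta+1}$.*

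*(i) There are classes $\mathcal G,\mathcal H$ satisfying Assumption 1, independent of $n_0,n_1,T$, for which*

$$\inf_{\hat\mu}\sup\mathbb E\|\hat\mu-\mu\|_Q^2\ge c\Big(n_0^{-\frac2{2+q_0+\tau}}+n_1^{-\frac2{2+q+\tau}}+n_1^{-1/2}(\log n_1)^{-2/q}\Big).$$

*(ii) There is a fixed class with $N_{\mathcal G}(r)\le1+C/r$, whose maps are also uniformly Lipschitz in the dose, such that even with a known outcome head,*

$$\inf_{\hat\mu}\sup\mathbb E\|\hat\mu-\mu\|_Q^2\ge n_1^{-1/2}e^{-C\sqrt{\log n_1}} .$$

By part (i), the well-specified rate in Theorem 1 is sharp up to constants when $q+\tau>2$, and up to a power of $\log n_1$ when $q+\tau<2$. In particular, $\rho$ in (3) cannot be replaced by a smaller number. By part (ii), a class with the entropy of one real parameter already forces the exponent $1/2$. Thus the faster rate of Theorem 2 does not extend to general hidden mechanisms.

## 7 Conclusion

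Under a Jacobian constraint, the response to an arbitrarily long dose path can be learned at a polynomial rate, even with persistent hidden confounders. The optimal exponents are determined by one-step entropy and per-visit overlap.

The results concern squared loss and a new estimator, so they do not certify the WSCF network. They use entropy conditions where (1) uses Rademacher complexity, and they require trial surrogates through visit $T$. For $\kappa>1$ they also require a known design, and uniformity in $T$ needs a bounded input lag. Our sieves can be exponentially large, and attaining these rates efficiently remains open.

## References

A. Alomar, P. Hamadanian, A. Nasr-Esfahany, A. Agarwal, M. Alizadeh, and D. Shah. CausalSim: A causal framework for unbiased trace-driven simulation. arXiv:2201.01811, 2022.

P. Amortila, T. Cao, and A. Krishnamurthy. Mitigating covariate shift in misspecified regression with applications to reinforcement learning. arXiv:2401.12216, 2024.

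Anonymous. Estimation of long-term dose-response via longitudinal surrogacy under time-varying confounders. Submission to ICLR 2027, 2026.

K. Asadi, D. Misra, and M. Littman. Lipschitz continuity in model-based reinforcement learning. *ICML*, 2018.

S. Athey, R. Chetty, G. Imbens, and H. Kang. The surrogate index: Combining short-term proxies to estimate long-term treatment effects more rapidly and precisely. *Review of Economic Studies*, 93, 2026.

B. Brown and R. Mariano. Residual-based procedures for prediction and estimation in a nonlinear simultaneous system. *Econometrica*, 52, 1984.

B. Carl, I. Kyrezi, and A. Pajor. Metric entropy of convex hulls in Banach spaces. *Journal of the London Mathematical Society*, 60, 1999.

R. Deng, G. Shen, and N. H. Chan. Nonparametric GARCH: An iterated neural estimator. arXiv:2611.04157, 2026.

M. Giles. Multilevel Monte Carlo path simulation. *Operations Research*, 56, 2008.

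Y. Hu and S. Wager. Off-policy evaluation in partially observed Markov decision processes under sequential ignorability. *Annals of Statistics*, 51, 2023.

A. Kolmogorov and V. Tikhomirov. ε-entropy and ε-capacity of sets in function spaces. *Uspekhi Matematicheskikh Nauk*, 14, 1959.

H. Ma, D. Frauen, V. Melnychuk, and S. Feuerriegel. Orthogonal learner for estimating heterogeneous long-term treatment effects. arXiv:2604.00915, 2026.

M. Mehrabi and S. Wager. Off-policy evaluation in Markov decision processes under weak distributional overlap. arXiv:2402.08201, 2024.

A. Meister and J.-P. Kreiss. Statistical inference for nonparametric GARCH models. *Stochastic Processes and their Applications*, 126, 2016.

G. Pisier. Remarques sur un résultat non publié de B. Maurey. *Séminaire d'Analyse Fonctionnelle*, 1981.

U. Shalit, F. Johansson, and D. Sontag. Estimating individual treatment effect: Generalization bounds and algorithms. *ICML*, 2017.

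R. Singh, L. Xu, and A. Gretton. Sequential kernel embedding for mediated and time-varying dose response curves. arXiv:2111.03950, 2021.

R. Singh and H. Zhou. Kernel methods for long term dose response curves. arXiv:2201.05139, 2022.

C. Stone. Optimal global rates of convergence for nonparametric regression. *Annals of Statistics*, 10, 1982.

A. Tsybakov. Optimal rates of aggregation. *COLT*, 2003.

A. Tsybakov. *Introduction to Nonparametric Estimation*. Springer, 2009.

Z. Yang, W. Chen, R. Cai, et al. Estimating long-term heterogeneous dose-response curve: Generalization bound leveraging optimal transport weights. arXiv:2406.19195, 2024.

I. Ziemann, H. Sandberg, and N. Matni. Single trajectory nonparametric learning of nonlinear dynamics. arXiv:2202.08311, 2022.

## A Proofs of Theoretical Results

### A.1 The Rollout Layer

**Proof of Lemma 1.** (i) Put $t_0=\max\{T-k,0\}$ and $b_t=\|g_t-g'_t\|_\infty$. Let $d_t$ be the distance between the states of the two rollouts at visit $t$. For $t_0-\delta<t\le t_0$ we have $d_t\le d$, where $d=D$ if $k<T$ and $d=0$ otherwise. For $t>t_0$,

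$$d_t\le c_0\Big(\sum_{i=1}^\delta d_{t-i}^2\Big)^{1/2}+b_t .$$

Define $E_t=d\rho^{t-t_0}$ for $t\le t_0$, and $E_t=\rho E_{t-1}+b_t$ afterwards. Then $E_{t-i}\le\rho^{-i}E_t$ for all $i\ge0$. Induction and (3) give

$$d_t\le c_0E_{t-1}\Big(\sum_{i=1}^\delta\rho^{2-2i}\Big)^{1/2}+b_t=\rho E_{t-1}+b_t=E_t .$$

The terminal windows therefore differ by at most $E_T(\sum_{i=0}^\delta\rho^{-2i})^{1/2}=E_T\sqrt{1+\delta/\gamma^2}$. Multiplying by $L_h$ and expanding $E_T$ proves (i).

(ii) Fix $\bar x$ and $u$, and compare the true path with the rollout of $\bar g_u$. They share the initial window, and (2) gives $d_t\le\gamma\max_{1\le i\le\delta}d_{t-i}+\zeta$. Hence $d_t\le\zeta/(1-\gamma)$. Apply $h$ to the last $\delta+1$ states and average over $U$. □

**Proof of Lemma 2.**

*Step 1 (nets of rollouts).* Fix $i\ge0$. For each lag $0\le l<\min\{k_i,T\}$, cover $\mathcal G$ at radius $(1-\sqrt\rho)\,r_i\rho^{-l/2}/(2\Lambda)$. Let $\mathcal N_i$ consist of the truncated rollouts $F^{k_i}_{h,\bar g'}$ in which each $g'_{T-l}$ comes from the net for lag $l$. By Lemma 1(i), every rollout with maps in $\mathcal G$ is within $r_i$ of $\mathcal N_i$. Moreover,

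$$\log|\mathcal N_i|\le C_N\Big(\frac{2\Lambda}{(1-\sqrt\rho)r_i}\Big)^q\sum_{l\ge0}\rho^{lq/2}=:H_i=Cr_i^{-q}.$$

*Step 2 (increments).* Let $I\ge j$ be the least index with $r_I\le\epsilon$, so that $r_I>\epsilon/2$. Write $F=F_{h,\bar g_U}$, and let $F_i$ be the first element of $\mathcal N_i$ within $r_i$ of $F$. Put

$$\phi_j=\Delta_jF_j,\qquad \phi_i=\Delta_j(F_i-F_{i-1})\quad(j<i\le I).$$

The operator $\Delta_j$ has sup-norm operator norm at most $2$. Together with (4), this gives $\|\phi_i\|_\infty\le6r_i$ for $j\le i\le I$, and $\|\sum_i\phi_i-\Delta_jF\|_\infty\le2r_I$. Each $\phi_i$ lies in a set $\Phi_i$ of at most $e^{2H_i}$ functions that does not depend on the law of $U$.

*Step 3 (sampling).* Put

$$\Sigma=\sum_{i=j}^Ir_i\sqrt{H_i},\qquad m_i=\Big\lceil\frac{r_i\Sigma}{r_I^2\sqrt{H_i}}\Big\rceil .$$

Let $\mathcal C_j(h,\epsilon)$ consist of all sums $\sum_im_i^{-1}\sum_{l=1}^{m_i}\phi_{i,l}$ with $\phi_{i,l}\in\Phi_i$, clipped to $[-3r_j,3r_j]$.

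Draw all the $\phi_{i,l}$ independently, each with the law of $\phi_i$. At every point, the unclipped sum has bias at most $2r_I$ for $\Delta_jf_h$, and variance at most $\sum_i36r_i^2/m_i\le36r_I^2$. Integrating against $Q$ shows that some realization has squared error at most $40\epsilon^2$. By (4), clipping does not increase this error.

*Step 4 (counting).* Since $\sum_iH_i\le\Sigma^2/r_I^2$,

$$\log|\mathcal C_j(h,\epsilon)|\le2\sum_im_iH_i\le4\Sigma^2/r_I^2 .$$

Summing the series $\Sigma$ bounds the right side by $Cr_j^{-q}$ times

$$(r_j/r_I)^2\ \text{ if }q<2,\qquad (I-j+1)^2(r_j/r_I)^2\ \text{ if }q=2,\qquad (r_j/r_I)^q\ \text{ if }q>2.$$

Each of these is at most $C_{\bar q}(r_j/\epsilon)^{\bar q}$. □

### A.2 The Estimation Layer

Suppose a finite family of random variables satisfies $|\xi_f|\le b$ and $\mathbb E\xi_f^2\le b\nu_f$ for $f\in\mathcal C$. Put $x=\log(2|\mathcal C|/\eta)$. By Bernstein's inequality and a union bound, with probability at least $1-\eta$, the means of $n$ i.i.d. copies satisfy

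$$|\hat{\mathbb E}\xi_f-\mathbb E\xi_f|\le\sqrt{\frac{2b\nu_fx}{n}}+\frac{4bx}{3n}\le\frac{\nu_f}4+\frac{4bx}{n}\qquad\text{for all }f\in\mathcal C. \tag{6}$$

**Proof of Lemma 3.** Write $R=R_{k_j+\ell}$. Given $R$, the path $\bar X^j$ is independent of the record. Hence, for bounded $f$,

$$\mathbb E_1[\Omega_jf(\bar X^j)h(V,Z_T)]=\mathbb E_P\big[\Omega_j\,\mathbb E_Q[f\mid R]\;\mathsf M_j\mu_h\big]=\langle f,\mathsf M_j\mu_h\rangle_Q .$$

In the same way, $\mathbb E_1[\Omega_jf(\bar X^j)]=\mathbb E_Qf$. Both identities also hold at level $i\ge0$. Thus $\xi_f=\mathcal L_{i,j}(f)-\mathcal L_{i,j}(\psi)$ has mean $\nu_f=\|f-\psi\|_Q^2$.

Since $|f|\le3$, $|\psi|\le2$ and $|h|\le1$,

$$|\xi_f|\le7\Omega_j|f-\psi|(\bar X^j)+2\Omega_i|f-\psi|(\bar X^i).$$

Both weights are at most $\bar\Omega=Cr_j^{-\tau}$. So $|\xi_f|\le45\bar\Omega$, and Minkowski's inequality gives $\mathbb E\xi_f^2\le81\bar\Omega\nu_f$. Apply (6) with $b=81\bar\Omega$. Because $\hat{\mathbb E}\xi_{\hat f}\le\hat{\mathbb E}\xi_f$, we obtain $\frac34\nu_{\hat f}\le\frac54\nu_f+8bx/n$ for every $f\in\mathcal C$. □

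**Proof of Lemma 4.** Write $j=j_0$, and choose $h_0\in\mathcal H_0$ with $\|h_0-h^*\|_\infty\le\bar r$.

*Step 1 (large disagreements are rare).* Put $\nu_h=\mathbb E_0[\mathbf 1\{|h-h_0|>4\bar r\}(h-h_0)^2]$. On the event in the indicator, $2|h_0-h^*|\le|h-h_0|/2$. Therefore

$$\mathbb E_0\xi(h,h_0)=\mathbb E_0\Big[\mathbf 1\{|h-h_0|>4\bar r\}\big\{(h-h_0)^2+2(h-h_0)(h_0-h^*)\big\}\Big]\ge\nu_h/2 .$$

Also $|\xi(h,h_0)|\le4$ and $\mathbb E_0\xi(h,h_0)^2\le16\nu_h$. By (6), with probability at least $1-\eta$,

$$\hat{\mathbb E}_0\xi(h,h_0)\ge\nu_h/4-\epsilon\quad\text{for all }h\in\mathcal H_0,\qquad \epsilon=64\log(2|\mathcal H_0|/\eta)/n_0 .$$

Since $\xi$ is antisymmetric, $\max_{h'}\hat{\mathbb E}_0\xi(h_0,h')\le\epsilon$. The definition of $\hat h$ then gives $\hat{\mathbb E}_0\xi(\hat h,h_0)\le\epsilon$, so $\nu_{\hat h}\le8\epsilon$.

*Step 2 (transfer).* Let $\psi=\mu_{\hat h}-\mu_{h_0}$. Jensen's inequality, $\mathbb E_1\Omega_j=1$ and Assumption 4(i) give

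$$\|\mathsf M_j\psi\|_Q^2=\mathbb E_1[\Omega_j(\mathsf M_j\psi)^2]\le\mathbb E_1[\Omega_j(\hat h-h_0)^2]\le16\bar r^2+Cr_j^{-\tau}\bar u\,\nu_{\hat h}.$$

By Lemma 1(ii) and (4), $\|\psi-\mathsf M_j\psi\|_\infty\le2r_j+4\beta$. Finally, $\|\mu_{h_0}-\mu\|_\infty\le\bar r\le r_j+\beta$. The triangle inequality completes the proof. □

### A.3 The End-to-End Bounds

**Proof of Theorem 1.** Put $x=\log(2/\eta)$.

*Step 1 (outcome).* Lemma 4 and the choice of $j_0$ give, with probability at least $1-\eta/2$,

$$\|\mu_{\hat h}-\mu\|_Q^2\le C\beta^2+Cx\,n_0^{-2/(2+q_0+\tau)}. \tag{7}$$

Now condition on the observational sample. This fixes $\hat h$ and every sieve $\mathcal C_j=\mathcal C_j(\hat h,\epsilon_j)$.

*Step 2 (levels).* Apply Lemma 3 at level $j$ with failure probability $\eta_j=2^{-j-2}\eta$. These probabilities sum to at most $\eta/2$. Lemma 2, the inequality $j+2\le Cr_j^{-q}$ and (5) give

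$$\frac{\log(2|\mathcal C_j|/\eta_j)}{n_1r_j^\tau}\le Cx\,\frac{(r_j/\epsilon_j)^{\bar q}}{n_1r_j^{q+\tau}}=Cx\,\epsilon_j^2 .$$

The target $\Delta_j\mu_{\hat h}$ of Lemma 3 is within $2\beta$ of $\Delta_jf_{\hat h}$, and hence within $7\epsilon_j+2\beta$ of $\mathcal C_j$. It follows that $\|\hat f_j-\Delta_jf_{\hat h}\|_Q\le C\sqrt x\,\epsilon_j+5\beta$. Both functions are bounded by $3r_j$, so

$$\|\hat f_j-\Delta_jf_{\hat h}\|_Q\le C\sqrt x\,\epsilon_j+6\min\{\beta,r_j\}.$$

Since $\sum_{j\le J}\Delta_j=\mathsf M_J$, summing gives

$$\|\hat\mu-\mu_{\hat h}\|_Q\le C\sqrt x\sum_{j\le J}\epsilon_j+6\sum_{j\le J}\min\{\beta,r_j\}+\|\mathsf M_Jf_{\hat h}-f_{\hat h}\|_\infty+\beta. \tag{8}$$

*Step 3 (bounded shift).* If $\kappa=1$, then $J=0$, $\mathsf M_0$ is the identity, and $\epsilon_0=n_1^{-1/(2+\max\{2,q\})}$. The claim follows from (7) and (8).

*Step 4 (shift at every visit).* If $\kappa>1$, the second sum in (8) is at most $C\beta\log(e+1/\beta)$. By (4), the truncation term is at most $r_J\le2n_1^{-1/(2+q+\tau)}$. For the first sum, rewrite (5) as

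$$\epsilon_j=n_1^{-1/(2+\bar q)}\,r_j^{(\bar q-q-\tau)/(2+\bar q)} .$$

If $q+\tau<2=\bar q$, this sequence decreases geometrically. Its sum is at most $Cn_1^{-1/4}$, and also $r_J\le2n_1^{-1/4}$. If $q+\tau>2$, then $\bar q<q+\tau$ and the sequence increases geometrically. Its sum is at most $C\epsilon_J\le Cr_J$. In both cases, (7) and (8) give the stated bound.

The estimator does not depend on $\eta$, so integrating the tail gives the bound in expectation. □

**Proof of Theorem 2.** Let $\Pi$ be the Euclidean projection onto $\mathcal S$. The maps $g_{t,u}=\Pi(g^*+e_t(u))$ are $c_0$-Lipschitz and satisfy (2). Lemmas 1, 3 and 4 and the bounds (4) use only these properties of the maps, so they still apply. Fit $\hat h$ at level $j_0$ and condition on it.

Use the first $n'=\lfloor n_1/2\rfloor$ trial records to build candidates. For each $g$ in a smallest $r_j$-net of $\mathcal G$, define the replayed maps and their average rollout:

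$$g^{(i)}_t(w,z)=\Pi\big(g(w,z)+S_{i,t}-g(W_{i,t-1},Z_{i,t})\big),\qquad \tilde f_g=\frac1{n'}\sum_{i\le n'}F_{\hat h,\bar g^{(i)}} .$$

If $\|g-g^*\|_\infty\le r_j$, then $\|g^{(i)}_t-g_{t,U_i}\|_\infty\le2r_j+\zeta$. By Lemma 1(i) with $k\to\infty$, this $\tilde f_g$ is within $C(r_j+\beta)$ of $\bar F=\frac1{n'}\sum_iF_{\hat h,\bar g_{U_i}}$ in sup norm.

The summands of $\bar F$ are i.i.d., are bounded by $1$ and have mean $f_{\hat h}$. Thus $\mathbb E\|\bar F-f_{\hat h}\|_Q\le1/\sqrt{n'}$, and changing one record changes this norm by at most $2/n'$. By McDiarmid's inequality, with probability at least $1-\eta/3$,

$$\|\bar F-f_{\hat h}\|_Q\le\big(1+\sqrt{2\log(3/\eta)}\big)/\sqrt{n'} .$$

Let $\hat\mu$ minimize the average of $\mathcal L_{-1,j}$ over the candidates on the remaining records. The target $\mathsf M_j\mu_{\hat h}$ of Lemma 3 is within $r_j+2\beta$ of both $f_{\hat h}$ and $\mu_{\hat h}$. Applying Lemmas 3 and 4, each with failure probability $\eta/3$, proves the theorem. □

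### A.4 The Lower Bounds

We use the following form of Assouad's lemma. Suppose systems indexed by $\sigma\in\{\pm1\}^N$ have responses $\sum_i\sigma_i\psi_i$, with the $\psi_i$ orthogonal in $L^2(Q)$. Suppose also that the Kullback–Leibler (KL) divergence between the laws of the full data is at most $1/2$ whenever two indices differ in one sign. Then

$$\inf_{\hat\mu}\max_\sigma\mathbb E\|\hat\mu-\mu\|_Q^2\ge\frac14\sum_i\|\psi_i\|_Q^2. \tag{9}$$

Indeed, under the uniform prior, Pinsker's inequality shows that any guess of $\sigma_i$ fails with probability at least $1/4$. By Bessel's inequality, each coefficient of $\hat\mu$ with the wrong sign costs at least $\|\psi_i\|_Q^2$. See Tsybakov (2009, Chapter 2).

**Proof of Theorem 3.**

*Step 1 (design).* There are no covariates, $W_0=0$, and doses are i.i.d. Under $Q$ a dose is uniform on $[0,1]$. Under $P$ it is uniform on $[0,1]$ with probability $1/\kappa$, and uniform on $[2,3]$ otherwise. Assumption 4(ii) holds with $K=1$. The observational doses also have law $P$.

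Put $\lambda=(\rho^{-1},\dots,\rho^{-\delta})$, so that $|\lambda|=1/c_0$ by (3). Let $D_0=\rho\sum_i\lambda_i\ge1$ and $\mathcal S=[-D_0,1]$. Write $[y]_\alpha$ for $y$ clipped to $[-\alpha,\alpha]$. The symbols $w_1$ and $v_1$ now denote the most recent entry of a window. Maps at visits not mentioned below are the constant $1$.

*Step 2 (a gate).* As in the lower bound of Hu & Wager (2023), we make the signal depend on a long run of target actions. Define

$$g_{\rm gate}(w,a)=\begin{cases}(c_0^2\langle\lambda,w\rangle)^+,&a\in[0,1],\\-D_0,&a\in[2,3].\end{cases}$$

This map is $c_0$-Lipschitz in $w$. It takes values in $\mathcal S$ because $c_0^2\sum_i\lambda_i\le\gamma$.

Let $\alpha\le\rho^\delta$ be a power of $1/2$, and let $k\ge1$ be the largest integer with $\rho^{\delta-1+k}\ge\alpha$. The *gate* consists of the constant maps $1,\rho,\dots,\rho^{\delta-1}$, followed by $k$ applications of $g_{\rm gate}$. Call it open if those $k$ doses all lie in $[0,1]$.

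On such a dose, the window $y\lambda$ with $y>0$ produces the state $y$ and the next window $\rho y\lambda$. An open gate therefore ends at $\rho^{\delta-1+k}\ge\alpha$.

If the gate is not open, some state equals $-D_0$. Any window containing $-D_0$ has $\langle\lambda,w\rangle\le\sum_i\lambda_i-D_0/\rho=0$. A window with no positive entry also has $\langle\lambda,w\rangle\le0$. By induction, every later state of the gate is nonpositive. Finally,

$$Q(\text{open})=1,\qquad P(\text{open})=\rho^{k\tau}\le\kappa^\delta\alpha^\tau .$$

*Step 3 (the term $n_1^{-2/(2+q+\tau)}$).* Divide $[0,1]$ into $N=\lceil\alpha^{-q}\rceil$ equal cells. Let $\sigma(a)=\sigma_i$ on cell $i$, and $\sigma(a)=0$ on $[2,3]$. End the gate at visit $T-1$ and use the final map

$$g(w,a)=\big[c_0\min\{w_1^+,\alpha\}\,\sigma(a)+U\big]_1,\qquad U\sim\mathcal N(0,1).$$

Set $Y=[S_T]_1$. The observational system is the same with $\sigma(\cdot)\equiv0$, so it carries no information about $\sigma$.

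For $|y|\le1$, the law of $[y+U]_1$ has density at most $4$ with respect to that of $[U]_1$. The ratio is at most $e$ in the interior, and at most $1/(2\Pr(U\ge1))<4$ at the two atoms. Hence Assumption 4(i) holds.

The function $\varphi(y)=\mathbb E[y+U]_1$ is odd, and $\varphi'(y)\ge\Pr(0\le U\le2)>0.4$ for $|y|\le1$. On the support of $Q$, the response is $\varphi(c_0\alpha)\sigma(a_T)$.

Flipping $\sigma_i$ matters only if the gate is open and $A_T$ lies in cell $i$. In that case it shifts a Gaussian mean by at most $2\alpha$ before clipping. The total KL divergence is therefore at most $2n_1\kappa^\delta\alpha^{2+q+\tau}$. Take the largest admissible $\alpha$ for which this is at most $1/2$. Then (9) gives risk at least $c\alpha^2\ge cn_1^{-2/(2+q+\tau)}$.

*Step 4 (the term $n_0^{-2/(2+q_0+\tau)}$).* End the gate at visit $T$ in both sources, and use $N=\lceil\alpha^{-q_0}\rceil$ cells. Let $Y\in\{\pm1\}$ have conditional mean

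$$h(v,a)=\tfrac12\min\{v_1^+,\alpha\}\,\sigma(a).$$

The trial carries no information about $\sigma$. Sign variables with means $\pm\alpha/2$ have KL divergence at most $\alpha^2/(1-\alpha^2/4)\le2\alpha^2$. Neighboring systems thus have total divergence at most $2n_0\kappa^\delta\alpha^{2+q_0+\tau}$. Choosing $\alpha$ as in Step 3 gives risk at least $cn_0^{-2/(2+q_0+\tau)}$.

*Step 5 (persistent hidden types).* For $b\ge1$, let $\chi_j$, $0\le j<2^b$, be the Walsh functions. They take values $\pm1$, are orthonormal on $[0,1]$, and are constant on dyadic cells of length $2^{-b}$. Extend them by $1$ on $[2,3]$. For an amplitude $\alpha_b\le1$ and a sign $\varepsilon$, define

$$\varphi_{b,j}(a)=|\sin(2^b\pi a)|\,\chi_j(a)\mathbf 1\{a\le1\},\qquad g_{b,j,\varepsilon}(w,a)=\varepsilon c_0[w_1]_{\alpha_b}\varphi_{b,j}(a).$$

For fixed $b$, the $\varphi_{b,j}$ are orthogonal on $[0,1]$ with squared norm $1/2$. Use these maps at the last $d<T$ visits, and set $Y=[S_T]_1$. With indices $j_1,\dots,j_d$ and signs $\varepsilon_1,\dots,\varepsilon_d$,

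$$Y=\alpha_bc_0^d\prod_{l=1}^d\varepsilon_l\,\varphi_{b,j_l}(A_{T-d+l}).$$

Let $N=\lceil(2^{d+1}n_1)^{1/2}\rceil$, suppose $N\le2^{bd}$, and fix distinct index vectors $j^{(1)},\dots,j^{(N)}$. The hidden variable assigns each trial subject a type:

- With probability $1/2$ the subject is of *noise type*, with all indices zero and independent uniform signs.
- With probability $1/(2N)$ the subject is of type $i$, with indices $j^{(i)}$ and signs $(1,\dots,1,\sigma_i)$.

The noise type has conditional mean zero. Hence $\mu=\sum_i\sigma_i\psi_i$ with orthogonal $\psi_i$, and

$$\|\psi_i\|_Q^2=\alpha_b^2(c_0^2/2)^d/(4N^2).$$

Given the doses, the entire surrogate path is a fixed function of the sign vector $(\varepsilon_l\chi_{j_l}(A_{T-d+l}))_{l\le d}$. The noise type gives each sign vector probability at least $2^{-d-1}$. Flipping $\sigma_i$ moves mass $1/(2N)$ from one vector to another. The $\chi^2$ divergence per record is therefore at most $2^d/N^2$, and the total KL divergence is at most $n_12^d/N^2\le1/2$.

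Let every observational subject be of noise type. Given the doses, $V$ is determined by at most $\delta+1$ partial products of the sign vector. In the observational cohort these products are independent and uniform. So Assumption 4(i) holds with $\bar u=2^{\delta+1}$, and the cohort carries no information about $\sigma$. By (9), the risk is at least

$$\frac{\alpha_b^2(c_0^2/2)^d}{16N}. \tag{10}$$

*Step 6 (part (i)).* In Step 5 take $\alpha_b=b^{-1/q}$, $d=1$ and $b=\lceil\log_2n_1\rceil+1$. Then $N\le2^b$, and (10) is at least $cn_1^{-1/2}(\log n_1)^{-2/q}$.

Let $\mathcal G$ contain the constant maps, $g_{\rm gate}$, and the maps of Steps 3 and 5 for all values of their parameters. Let $\mathcal H$ contain $[v_1]_1$ and all the heads of Step 4. We check their entropy for $r\le1$; larger radii follow by boundedness.

- In Step 3, maps with $\alpha\le r$ are within $r$ of a constant. The others involve at most $\exp(Cr^{-q})$ pairs $(\alpha,\sigma)$. For each pair, it suffices to take $U$ on an $r$-grid of $[-2,2]$.
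- In Step 5, a map of sup norm above $r$ has $b<r^{-q}$. There are at most $2^{r^{-q}+2}$ such maps.
- In Step 4, at most $\exp(Cr^{-q_0})$ heads have sup norm above $r$.

Requiring nets to lie inside the classes costs at most a factor of two in the radius. Thus Assumption 1 holds. Each construction uses $O(\log(n_0n_1))$ visits. The minimax risk is at least the largest of the three lower bounds, and hence at least a third of their sum.

*Step 7 (part (ii)).* Take $\alpha_b=2^{-b}$, and let $\mathcal G$ consist of the constants $0$ and $1$ and all the maps $g_{b,j,\varepsilon}$. At most $4/r$ of the latter have sup norm above $r$, so $N_{\mathcal G}(r)\le1+C/r$. Each is $\pi$-Lipschitz in the dose, because $\chi_j$ changes sign only at zeros of the sine.

Choose $b=d=\max\{2,\lceil\sqrt{\log_2n_1}\rceil\}$. Then $2^{d+1}n_1\le2^{2d^2}$, so $N\le2^{bd}$. The bound (10) is at least $n_1^{-1/2}e^{-Cd}$, which proves (ii). □
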